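# The Nearest Better World: Which Ideals Can Be Learned?

Claude

*Autonomous unpublished manuscript*

**Abstract**

Dwork, Reingold and Rothblum asked when outcomes from the real world suffice for learning a predictor that is indistinguishable from a corrected world. In their setting the correction is given. Often only an *ideal* is given: a convex set of acceptable worlds, such as the individually fair ones. A canonical correction then moves the true probabilities to the nearest acceptable world in squared distance. For which ideals can this world be learned?

We give a complete answer, up to polynomial factors. For individuals with $d$-bit features, multicalibration with respect to the nearest acceptable world takes polynomially many samples if and only if the ideal approximately splits the population in two. On one part it demands only that certain distinctions between individuals be ignored. On the other it has polynomial metric entropy, so that the nearest world can be learned outright. Fairness through unawareness is therefore essentially the only way for an ideal to be both rich and learnable. Our lower and upper bounds are quadratically related, and this relation cannot be improved.

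**Keywords and phrases** Algorithmic Fairness, Corrective Transformations, Multicalibration, Outcome Indistinguishability, Sample Complexity

## 1 Introduction

Let $p^*(x)$ be the probability that individual $x$ has a positive outcome in the world as it is. Dwork, Reingold and Rothblum [11] proposed learning a predictor that is multicalibrated with respect to a better world $\tau(p^*)$, using only outcomes drawn from $p^*$. Their transformations $\tau$ learn parameters from a sample and then adjust each individual's probability separately. They showed that such a transformation can be learned exactly when it is *robust to random instantiations*: on average, its output is unaffected when every $p^*(x)$ is randomly rounded to 0 or 1.

Fairness requirements, however, are usually phrased as constraints. Similar people should have similar prospects, or no one's prospects should fall below a floor, or two groups should succeed equally often. Each of these describes a convex set $F$ of worlds, which we call an *ideal*. An ideal comes with a canonical transformation,

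$$\tau_F(p^*)=\operatorname*{argmin}_{q\in F}\ \mathbf E_x\big[(q(x)-p^*(x))^2\big].$$

This is the acceptable world that departs least from reality. It is also the member of $F$ with the best Brier score on real outcomes. We ask for which ideals one can learn a predictor that is indistinguishable from $\tau_F(p^*)$.

**Robustness does not settle the question.** In the nearest world, one person's score may depend on the probabilities of exponentially many others. For example, take uniformly distributed $d$-bit features. Let $F$ require that scores ignore the last $d/2$ bits and be at least $1/4$. Then $\tau_F$ averages over the ignored bits and raises low averages to $1/4$. Random instantiation barely moves these averages, so $\tau_F$ is robust. Yet learning it takes exponentially many samples (Corollary 10). This does not conflict with [11], whose algorithm runs a parameter learner, which here would itself need exponentially many samples.

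**Two kinds of learnable ideals.** An ideal may be *simple*, in the sense that it has a cover of size $2^{\mathrm{poly}(d)}$. Regression then learns the nearest world outright.

An ideal may instead be *blind*: it divides the population into classes and requires equal scores within each class. The preceding example is blind once the floor is removed. With exponentially many classes, the nearest world cannot be learned outright. Its outcomes can nevertheless be simulated, by handing each observed outcome to a random member of the same class, and this suffices for multicalibration. The same works if designated members of a class must receive the complementary score $1-v$ in place of $v$. We include this variant under blindness.

**A complete characterization.** There is nothing else.

▶ **Theorem 1** (Main Theorem – informal). *The nearest world in a convex ideal $F$ can be learned, in the sense of multiaccuracy or of multicalibration, from polynomially many samples if and only if, for every $\varepsilon$, the ideal is $\varepsilon$-close to one that is blind on one part of the population and, independently, allows only $2^{\mathrm{poly}(d,1/\varepsilon)}$ score patterns on the rest.*

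Nothing is assumed about how $F$ is described. The classes are extracted from the mere existence of a learner.

One consequence concerns ideals that impose any floor, any ceiling, or any limit on the gap between two people's prospects. For all of these, indistinguishability from the nearest world is no easier, up to polynomial factors, than learning that world outright.

To prove necessity, we consider random perturbations of a world that are too diffuse to be noticed in a small sample. Call a perturbation *free* if it does not increase the expected squared distance to $F$. An ideal with large entropy contains free perturbations. Learnability forces them to remain free when they are moved to another world, replaced by Gaussians, or amplified and clipped. Combining these operations, we turn the perturbations found in $F$ into independent coin flips, one for each class of a partition. The ideal must then allow every assignment of scores to these classes. A counting argument shows that it cannot also allow variation within them.

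**On related work.** The closest work is [11], whose learning goal we adopt. That goal builds on multicalibration [16] and outcome indistinguishability [10]. Individual fairness, and a critique of blindness, appear in [9].

Metric entropy characterizes learning under a fixed distribution [3]. Hu, Peale and Reingold [17] give an entropy characterization for outcome indistinguishability when $p^*$ lies in a known class. Here $p^*$ is arbitrary and the target is its projection. Kong and Valiant [18] estimate the loss of the best linear predictor with fewer samples than are needed to learn it, and Proposition 11 uses an estimator of that kind. Blais and Yoshida [5] and Dwork and Tankala [12] derive partitions from sample-based testers. Their properties depend only on averages over a few parts, whereas our ideals require constancy on possibly exponentially many.

In functional analysis, Douglas [8] and Andô [1] showed that contractive *linear* projections on $L_p$, $p\neq2$, are weighted conditional expectations. Theorem 1 is a statistical counterpart for nonlinear projections. Our use of clipping is inspired by the Beurling–Deny theory of Dirichlet forms [4]. We also use exponential tilting, as in mean-field approximation [6, 13], an entropy increment, as in [21], and random Fourier features [20]. We know of no earlier classification of the convex sets whose projection is learnable up to indistinguishability.

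## 2 Preliminaries, Setup and Definitions

**Notation.** Fix a known feature distribution $\mathcal D$ with support $\mathcal X\subseteq\{0,1\}^d$. We write $\langle f,g\rangle=\mathbf E_{x\sim\mathcal D}[f(x)g(x)]$ and $\|f\|=\langle f,f\rangle^{1/2}$. Two sets of functions are *$\varepsilon$-close* if every member of either is within distance $\varepsilon$ of a member of the other. Logarithms are natural.

From now on we rescale probabilities to $[-1,1]$. A *world*, or predictor, is an element of $Q=[-1,1]^{\mathcal X}$. A sample from the world $p$ is a pair $(x,y)$, where $x\sim\mathcal D$ and $y\in\{\pm1\}$ has conditional mean $p(x)$. The map $\operatorname{clip}$ truncates values to $[-1,1]$.

▶ **Definition 2** (Multicalibration [16]). *A predictor $\tilde q$ is $(\mathcal C,\alpha)$-multicalibrated with respect to $q$ if every set $S\in\mathcal C$ satisfies*
$$\sum_v\big|\langle 1_S1_{\tilde q=v},\,q-v\rangle\big|\le\alpha .$$
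*It is $(\mathcal C,\alpha)$-multiaccurate if $|\langle 1_S,q-\tilde q\rangle|\le\alpha$ for every $S\in\mathcal C$.*

These agree with the conditional definitions in [11] up to polynomial changes in the parameters. Given $\mathrm{poly}(\log|\mathcal C|,1/\alpha,\log(1/\beta))$ samples from $q$, a multicalibrated predictor can be learned with probability $1-\beta$ [16].

### 2.1 Projections and Probabilistic Tools

For a nonempty closed convex set $F$, let $\tau(p)=\tau_F(p)$ be the point of $F$ nearest to $p\in\mathbb R^{\mathcal X}$. Put
$$N(p)=p-\tau(p),\qquad h(p)=\|N(p)\|^2,\qquad \varphi_p(r)=h(p+r)-h(p)-2\langle N(p),r\rangle .$$

▶ **Fact 3.**

1. *$\langle N(p),q-\tau(p)\rangle\le0$ for all $q\in F$. The maps $\tau$ and $N$ are 1-Lipschitz, and $h$ is convex with gradient $2N$. In particular, $N$ is monotone.*
2. *$\varphi_p$ is convex, $\|N(p+r)-N(p)\|^2\le\varphi_p(r)\le\|r\|^2$, and $\varphi_p(r')\le2\varphi_p(r)+2\|r-r'\|^2$.*
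3. *If $F$ and $F'$ are $\varepsilon$-close and both lie within distance 2 of $p$, then $\|\tau_F(p)-\tau_{F'}(p)\|^2\le4\varepsilon$.*

Item 1 is standard. Item 2 holds for every convex function with a 2-Lipschitz gradient and minimum value 0 at the origin. For item 3, call the two projections $q$ and $q'$. Item 1 gives $\langle p-q,q'-q\rangle\le2\varepsilon$ and $\langle p-q',q-q'\rangle\le2\varepsilon$, and we add these.

A random function $r$ is *$\lambda$-diffuse* if $\mathbf E\,e^{\langle f,r\rangle}\le e^{\lambda\|f\|^2/2}$ for every $f$. Such an $r$ has mean zero, and its covariance operator has norm at most $\lambda$. For centered Gaussians the converse holds. All Gaussians below are centered.

▶ **Fact 4.**

1. (Gaussian concentration [7].) *If $Z$ is a $\lambda$-diffuse Gaussian and $\Phi:\mathbb R^{\mathcal X}\to\mathbb R^{\mathcal X}$ is $L$-Lipschitz, then $\Phi(Z)-\mathbf E\Phi(Z)$ is $L^2\lambda$-diffuse.*
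2. (Central limit theorem [22].) *Take $k$ i.i.d. mean-zero vectors of norm at most 1 in dimension $m$. Their sum, divided by $\sqrt k$, can be coupled to a Gaussian of the same covariance with root-mean-square distance at most $5\sqrt m(1+\log k)/\sqrt k$.*
3. (Powers–Størmer [19].) *Covariance operators satisfy $\|\Sigma^{1/2}-\Sigma'^{1/2}\|_{\rm HS}^2\le\|\Sigma-\Sigma'\|_{\rm tr}$. Hence the corresponding Gaussians can be coupled with mean squared distance at most $\|\Sigma-\Sigma'\|_{\rm tr}$.*
4. (Padded partitions [2, 14].) *Every pseudometric on $m\ge2$ points has a random partition into parts of diameter at most $\rho$ that cuts any fixed ball of radius $t\le\rho/8$ with probability $O((t/\rho)\log m)$.*

## 3 Ideals and Their Nearest Worlds

▶ **Definition 5** (Ideal). *An* ideal *is a nonempty closed convex set $F\subseteq Q$. Its* nearest-world transformation *is $\tau_F$.*

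Because $\tau_F(p)\in Q$, a certain outcome can only be corrected in one direction:
$$p(x)\in\{\pm1\}\ \Longrightarrow\ p(x)\,N(p)(x)\ge0. \tag{1}$$

### 3.1 Blind and Simple Ideals

▶ **Definition 6** (Blinding). *A* blinding *consists of a set $A\subseteq\mathcal X$, a partition of $A$ into* classes *$A_j$, and an* orientation *$s:A\to\{\pm1\}$. A function $f$ is* blind *if it vanishes outside $A$ and $sf$ is constant on every class. We write $U$ for the set of blind functions in $Q$, and $P$ for the orthogonal projection onto the space of blind functions.*

▶ **Definition 7** (Residual entropy). *The* residual entropy *$k_F(\varepsilon)$ is the minimum of $\log|G|$ over all blindings and all finite sets $G\subseteq Q$ of functions vanishing on $A$ such that $F$ is $\varepsilon$-close to $U+G$.*

Taking $A=\emptyset$ shows that residual entropy is at most ordinary metric entropy. It is essential that closeness is two-sided. On $A$, the ideal must forbid distinctions within classes, and it must also permit *every* assignment of scores to the classes.

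### 3.2 Our Goal: Indistinguishability from the Nearest World

Our algorithm achieves multicalibration with respect to $\tau_F(p^*)$. Our lower bound applies to a much weaker task.

▶ **Definition 8** (Single-set sample complexity). *Let $n_F(\delta)$ be the least $n\ge1$ with the following property. For every $S\subseteq\mathcal X$ there is a $[-1,1]$-valued estimator that, given $n$ samples from any world $p\in Q$, estimates $\langle1_S,\tau_F(p)\rangle$ with expected absolute error at most $\delta$.*

A multiaccurate learner for the singleton collection $\{S\}$, with error $\delta/2$ and failure probability $\delta/4$, yields such an estimator. So does a multicalibrated learner.

**Discussion.** As in [11], the real world is arbitrary and may be deterministic. We count samples and place no limit on computation. Our results concern the nearest world, and other routes into an ideal may be easier. For instance, [11] gives a learnable affine correction that achieves statistical parity, whereas the nearest world with parity is obtained by shifting and clipping.

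## 4 The Characterization

▶ **Theorem 9** (Main theorem: characterization of ideals). *There is an absolute constant $K$ such that the following holds for every $d\ge1$, every $\mathcal D$, every ideal $F$ and every $\varepsilon\in(0,1/2]$.*

- *With $\delta=(\varepsilon/d)^K$,*
$$k_F(\varepsilon)\le n_F(\delta)^2/\delta^6 .$$
*This bound is witnessed by a blinding whose classes have mass at most $\varepsilon^2$.*
- *For every finite collection $\mathcal C$, a predictor that is $(\mathcal C,O(\sqrt\varepsilon))$-multicalibrated with respect to $\tau_F(p^*)$ can be learned with probability $1-\beta$ from*
$$O\big(k_F(\varepsilon)/\varepsilon^2\big)+\mathrm{poly}\big(\log|\mathcal C|,1/\varepsilon,\log(1/\beta)\big)$$
*samples from $p^*$.*

Up to polynomial changes in accuracy and factors of $\mathrm{poly}(d/\varepsilon)$, the sample complexity thus lies between $\sqrt{k_F}$ and $k_F$. Theorem 1 follows. The constant $K$ in our proof is very large, and we have not tried to reduce it. The next two statements are proved after the theorem.

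▶ **Corollary 10** (Ideals that limit inequality). *Suppose every $q\in F$ satisfies $\max q-\min q\le2-\eta$, where $\eta>0$. Then $F$ is covered by $\exp(n_F(\delta)^2/\delta^6)$ balls of radius $O(\varepsilon/\eta)$, where $\delta=(\varepsilon/d)^K$.*

This applies to floors and ceilings. It also applies to individual fairness [9] under any metric whose diameter, on the probability scale, is bounded away from 1. Regression over the cover then learns $\tau_F(p^*)$ in norm, as in Direction II below.

▶ **Proposition 11** (The square is necessary). *For every constant $K$ there are ideals, with $d\to\infty$ and $\varepsilon=1/(100d)$, such that $k_F(\varepsilon)\ge2^{\Omega(d)}$ and $n_F((\varepsilon/d)^K)\le\sqrt{k_F(\varepsilon)}\cdot\mathrm{poly}(d)$.*

**Proof of Theorem 9.**

### Direction I: Learnability ⇒ blind plus simple

Let $M=\max(d,\lceil14/\varepsilon\rceil,M_0)$ for a large absolute integer $M_0$. Set
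$$b=M^{-3},\quad a=M^{-5},\quad t_1=M^{-100},\quad t_2=t_1^{100},\quad \delta=t_2^{100}.$$
It suffices to prove the bound for this $\delta$, since $\delta\ge(\varepsilon/d)^K$ for a suitable $K$ and the bound only weakens as $\delta$ decreases. Put
$$n=n_F(\delta),\qquad\Lambda=\delta^4/n^2,\qquad\lambda=\delta\Lambda,\qquad\mu=\lambda/(2M^2).$$
All constants in $O(\cdot)$ are absolute.

Call $r$ *tame* if it is $\Lambda$-diffuse and $\mathbf Ee^{\theta r(x)}\le e^{a^2\theta^2/2}$ for all $x$ and $\theta$. A tame $r$ satisfies $\mathbf E\|r\|^2\le a^2$, $\mathbf E\|r\|_\infty\le1$, and
$$\Pr[\|r\|_\infty>b]\le2^{d+1}e^{-M^4/2}\le\delta^2 .$$

Define the *cost* of a random function $r$ at $p$ as $\Delta_p(r)=\mathbf E\varphi_p(r)$, and write $\Delta=\Delta_0$. If $r$ has mean zero, then $\Delta_p(r)=\mathbf Eh(p+r)-h(p)$. By Fact 3, $\Delta$ is convex, does not increase under conditional expectation, and satisfies, for any coupling,
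$$\Delta(r')\le2\Delta(r)+2\,\mathbf E\|r-r'\|^2. \tag{2}$$

**Diffuse perturbations go unnoticed.** The next claim is our only use of the learner. It extends the random-instantiation argument of [11] to correlated perturbations.

▷ **Claim 12.** Let $p\in Q$ and let $r$ be $\Lambda$-diffuse.

(a) If $\Pr[p+r\notin Q]\le\delta^2$, then $|\mathbf E\langle c,N(p+r)-N(p)\rangle|=O(\delta)$ for every $c\in Q$.

(b) If $\Pr[r\notin Q\text{ or }p+r\notin Q]\le\delta^2$, then $|\Delta_p(r)-\Delta(r)|=O(\delta)$.

*Proof.* (a) Since $c=\int_0^1(1_{c>t}-1_{c<-t})\,dt$, there is a $[-2,2]$-valued $n$-sample estimator for $\langle c,\tau(\cdot)\rangle$ with expected error at most $2\delta$.

Let $E$ be the event $p+r\in Q$, and consider two experiments. The first draws $n$ samples from $(1-\delta)p$. The second draws $r$ conditioned on $E$, and then $n$ samples from $(1-\delta)(p+r)$. Put $w=(1-\delta)^2/(1-(1-\delta)^2p^2)$, so that $0\le w\le1/\delta$. Let $r'$ be an independent copy of $r$, with corresponding event $E'$. The second moment of the likelihood ratio between the experiments is
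$$\mathbf E\big[(1+\langle r,wr'\rangle)^n\mid E,E'\big]\le\frac{\mathbf E\big[e^{\Lambda n^2\|wr'\|^2/2}\mid E'\big]}{1-\delta^2}\le\frac{e^{2\delta^2}}{1-\delta^2},$$
because $\|r'\|\le2$ on $E'$. The experiments are therefore at statistical distance $O(\delta)$.

Run the estimator in both. Removing the factor $1-\delta$ and the conditioning on $E$ costs $O(\delta)$, since $\tau$ is 1-Lipschitz and bounded. So $|\mathbf E\langle c,\tau(p+r)-\tau(p)\rangle|=O(\delta)$. As $\mathbf Er=0$, this proves (a).

(b) Apply (a) inside the identity $\Delta_p(r)-\Delta(r)=2\int_0^1\mathbf E\langle p,N(tp+r)-N(tp)\rangle\,dt$. ◁

**Operations that preserve low cost.**

▷ **Claim 13** (Passing to a Gaussian). Let $r$ be $\Lambda$-diffuse with values in $Q$, and let $\kappa\in(0,1]$. The Gaussian $Z$ with the covariance of $ar$ satisfies
$$\Delta(Z)=O\big(\kappa^{-2}(\Delta(\kappa r)+\delta)+M\delta\big).$$

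*Proof.* For independent tame $u,u'$ and $t\in[0,1]$ we have
$$\Delta(u+u')\le\Delta(u)+\Delta(u')+O(\delta),\qquad\Delta(tu)\le t^2\Delta(u)+O(\delta). \tag{3}$$
For the first inequality, write $\Delta(u+u')=\Delta(u')+\mathbf E_{u'}\Delta_{u'}(u)$. Use Claim 12(b) when $\|u'\|_\infty\le b$, and $\Delta_{u'}(u)\le1$ otherwise. For the second, put $e=N(u)-N(0)$. Since $(1-t)\tau(0)+t\tau(u)\in F$,
$$h(tu)\le\|N(0)+te\|^2\le h(0)+2t\langle N(0),e\rangle+t^2\varphi_0(u).$$
The middle term has expectation $O(\delta)$ by Claim 12(a), because $N(0)\in Q$.

Let $R_j$ be $a2^{-j/2}$ times the sum of $2^j$ independent copies of $r$. By Hoeffding's lemma, $R_j$ and its partial sums are tame. Let $j_0\ge0$ be least with $2^{j_0}\ge\kappa^{-2}$. Convexity and (3) give
$$\Delta(R_{j_0})\le2^{j_0}\big(\Delta(\kappa r)+O(\delta)\big),\qquad \Delta(R_{j+1})\le2\Delta(R_j/\sqrt2)+O(\delta)\le\Delta(R_j)+O(\delta).$$
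By Fact 4.2, $R_{j_0+4M}$ can be coupled to $Z$ with root-mean-square distance at most $\delta$. Now apply (2). ◁

▷ **Claim 14** (Corrections do not oppose cheap directions). Let $r$ be tame and let $\|p\|_\infty\le1-b$. Let $p'$ be a random world, jointly distributed with $r$, and put $p_r=\mathbf E[p'\mid r]$. If $p'-p_r$ is $\Lambda$-diffuse conditioned on every value of $r$, then
$$\mathbf E\langle r,N(p')\rangle\le\mathbf E\|p_r-p\|^2+O\big(\sqrt{\Delta(r)+\delta}\big).$$

*Proof.* Condition on $r$ and apply Claim 12(a) with $c=r/\|r\|_\infty$. This replaces $N(p')$ by $N(p_r)$ at a total cost of $O(\delta)$.

Put $u=p_r-p$, $f=N(p_r)-N(p)$ and $e=N(p+r)-N(p)$. Monotonicity of $N$ gives $\langle f-e,u-r\rangle\ge0$. Since $\|f\|\le\|u\|$,
$$\langle r,f\rangle\le\|u\|^2+\|e\|\,(\|r\|+\|u\|).$$
Take expectations. We have $\mathbf E\langle r,N(p)\rangle=0$, and $\mathbf E\|e\|^2\le\Delta_p(r)\le\Delta(r)+O(\delta)$ by Claim 12(b). Cauchy–Schwarz completes the proof. ◁

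▷ **Claim 15** (Amplifying and clipping). Let $L\ge1$, and let $Z$ be a $(\Lambda/L^2)$-diffuse Gaussian with $\operatorname{Var}Z(x)\le a^2$ for all $x$. Then
$$\Delta(\operatorname{clip}(LZ))=O\big(L^2(\Delta(Z)+\delta)^{1/4}\big).$$

*Proof.* Let $p'=\operatorname{clip}(LZ)$ and $\theta=(\Delta(Z)+\delta)^{1/4}/L\le1$. Let $r=\theta Z+\sqrt{1-\theta^2}\,Z'$ for an independent copy $Z'$. Then $r$ has the law of $Z$, and $\mathbf E[r\mid Z]=\theta Z$.

Given $r$, the function $Z$ equals $\theta r$ plus a centered Gaussian. Since clipping is odd and 1-Lipschitz, $|p_r|\le L\theta|r|$ pointwise. By Fact 4.1, Claim 14 applies with $p=0$, and gives
$$\theta\,\mathbf E\langle Z,N(p')\rangle\le L^2\theta^2+O\big(\sqrt{\Delta(Z)+\delta}\big).$$
By (1), $\langle LZ-p',N(p')\rangle\ge0$. Using convexity of $h$,
$$\Delta(p')\le2\,\mathbf E\langle p',N(p')\rangle\le2L\,\mathbf E\langle Z,N(p')\rangle .$$
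Substituting $\theta$ proves the claim. ◁

**Finding the classes.** The next two claims hold for every ideal, learnable or not.

▷ **Claim 16.** Let $R$ be a linear map on $\mathbb R^{\mathcal X}$. Either $R(F)$ is covered by at most $2e^{2/\lambda}$ balls of radius $1/M$, or there is a random $q\in F$ such that $r=q-\mathbf Eq$ is $\lambda$-diffuse and $\mathbf E\|Rr\|^2\ge1/(4M^2)$.

*Proof.* If there is no such cover, there is a finite set of more than $2e^{2/\lambda}$ members of $F$ whose images under $R$ are pairwise at least $1/M$ apart. Let $q_0$ be uniform on this set. Let $f_*$ maximize
$$\log\mathbf Ee^{\langle f,q_0\rangle}-\lambda\|f\|^2/2 .$$
Define the law of $q$ by reweighting that of $q_0$ in proportion to $e^{\langle f_*,q_0\rangle}$.

Stationarity gives $\mathbf Eq=\lambda f_*$. Comparing the objective at $f_*+f$ and at $f_*$ gives
$$\log\mathbf Ee^{\langle f,q\rangle}\le\langle f,\mathbf Eq\rangle+\lambda\|f\|^2/2,$$
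so $r$ is $\lambda$-diffuse. Since $\|f_*\|\le1/\lambda$, the reweighting multiplies probabilities by at most $e^{2/\lambda}$. Every atom of $q$ thus has probability at most $1/2$. An independent copy $q'$ differs from $q$ with probability at least $1/2$, and so $\mathbf E\|Rr\|^2=\frac12\mathbf E\|R(q-q')\|^2\ge1/(4M^2)$. ◁

To track orientations, we work on $\mathcal X^\pm=\mathcal X\times\{\pm1\}$, with a uniformly random second coordinate. We extend every function by $f(x,\pm1)=\pm f(x)$. The *mirror* $-z$ of a point $z$ has the opposite second coordinate. For a random function $r$, write
$$\sigma_r(z)=(\mathbf E\,r(z)^2)^{1/2},\qquad\rho_r(z,z')=\big(\mathbf E(r(z)-r(z'))^2\big)^{1/2}.$$

▷ **Claim 17.** There are a world $m\in F$ and a $\lambda$-diffuse $r$, with $r\in Q$ and $m+r\in F$ always, for which the following holds. There are a partition of $\mathcal X^\pm$ into *cells*, a family of *active* cells, and a set of *padded* points, all invariant under mirroring, such that:

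(a) Every cell has $\rho_r$-diameter at most $t_1^3$.

(b) Every padded point is at $\rho_r$-distance at least $t_2^2$ from all points outside its cell. The unpadded points have mass at most $t_2$.

(c) $\sigma_r\ge M^{-5}$ on active cells. In particular, by (a), no active cell is its own mirror.

(d) Let $V$ be the space of functions on $\mathcal X$ whose extensions are constant on cells and zero on inactive cells. There is a set $H$ with $|H|\le2e^{2/\lambda}$ such that every $q\in F$ is within $1/M$ of $H+(V\cap Q)$.

*Proof.* Start with a single inactive cell. In round $i$, let $P_V$ be the orthogonal projection onto the current space $V$. It averages over active cells and vanishes elsewhere, so it maps $Q$ into $Q$. Apply Claim 16 with $R=I-P_V$. If the cover exists, then (d) holds and we stop.

Otherwise we obtain $r_i=q_i-\mathbf Eq_i$, which we take independent of earlier rounds. By Fact 4.4, there is a partition of $\mathcal X^\pm$ into parts of $\rho_{r_i}$-diameter at most $t_1^3$ for which the points whose ball of radius $M^4t_2^2$ is cut have mass $O(M^5t_2^2/t_1^3)$. Refine the current cells by this partition and by its mirror image. A new cell is active if its parent was active, or if it contains a point with $\sigma_{r_i}\ge1/(4M)$. In the latter case, $\sigma_{r_i}\ge1/(8M)$ throughout the cell.

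To bound the number of rounds, note that the previously inactive cells or the previously active cells contribute at least $1/(8M^2)$ to $\mathbf E\|Rr_i\|^2$.

- Suppose the inactive cells do. On them $Rr_i=r_i$, and $\sigma_{r_i}\le1$. So mass at least $1/(16M^2)$ becomes active.
- Suppose the active cells do. Let $f$ be the average of $r_i$ over the new cells. Since $\mathbf E\|r_i-f\|^2\le t_1^6$, the expected variance of $f$ within the old cells is at least $1/(16M^2)$. Now $|f|\le2$. In an old cell that splits in proportions $\pi_k$, the variance of $f$ is therefore at most $8\sum_k\pi_k(1-\pi_k)\le8\sum_k\pi_k\log(1/\pi_k)$. So the Shannon entropy of the partition grows by at least $1/(128M^2)$.

The entropy never exceeds $(d+1)\log2$, so we stop after $T\le200M^3$ rounds. If $T=0$, take $r=0$ and any $m\in F$. Otherwise take
$$m=\frac1T\sum_i\mathbf Eq_i,\qquad r=\frac1{2T}\sum_ir_i .$$
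Then $r$ is $\lambda$-diffuse, $r\in Q$, and $m+r\in F$ by convexity.

Call $z$ padded if neither the ball around $z$ nor the ball around $-z$ was cut in any round. The unpadded mass is $O(M^8t_2^2/t_1^3)\le t_2$. The rest of (a)–(c) follows from $2T\le M^4/8$ and the identities $\rho_r^2=\sum_i\rho_{r_i}^2/(2T)^2$ and $\sigma_r^2=\sum_i\sigma_{r_i}^2/(2T)^2$. ◁

A cell and its mirror have the same image in $\mathcal X$, which we call a *block*. The blocks partition $\mathcal X$. We now define the blinding. Its classes $A_j$ are the nonempty padded parts of the active blocks of mass at most $\mu$. For each class, choose one of the two cells above it, fix a point $z_j$ in that cell, and define $s$ so that $(x,s(x))$ lies in that cell.

Call $c\in U$ *Boolean* if $|c|=1$ on $A$. Let $\chi$ be a uniformly random Boolean member of $U$. It consists of one independent coin flip per class.

**Independent coin flips are cheap.**

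▷ **Claim 18.** $\Delta(\chi/2)=O(t_1)$.

*Proof.* We have $\Delta_m(r)=0$, so $\Delta(r)=O(\delta)$ by Claim 12(b). Let $Z$ be the Gaussian with the covariance of $ar$. It is $\lambda$-diffuse, and $\Delta(Z)=O(M\delta)$ by Claim 13.

*Step 1: a rapidly oscillating function of $Z$ is cheap.* Let $\omega=t_2^{-3}$, $\kappa=1/(2\omega^2)$ and $\psi(y)=\sin(\omega y)$. Integration by parts gives, for all real $y$,
$$\psi(\operatorname{clip}y)=\psi'(1)\operatorname{clip}(y)-\int_0^1t\,\psi''(t)\operatorname{clip}(y/t)\,dt .$$
After multiplication by $\kappa$, the coefficients on the right have total absolute weight at most 1. Discarding the range $t<t_2^4$ then changes the value by at most $t_2^8$. Each remaining $\operatorname{clip}(Z/t)$ has a symmetric law and is covered by Claim 15 with $L\le t_2^{-4}$. Also, $\operatorname{clip}Z=Z$ except with probability $\delta^2$. By convexity and (2),
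$$\Delta(\kappa\sin(\omega Z))=O\big(t_2^{-8}(M\delta)^{1/4}+t_2^{16}+\delta^2\big)=O(t_2^{16}).$$
By Fact 4.1, $\sin(\omega Z)$ is $\omega^2\lambda$-diffuse, and $\omega^2\lambda\le\Lambda$. Let $Y$ be the Gaussian with the covariance of $a\sin(\omega Z)$. Claim 13 gives $\Delta(Y)=O(t_2^4)$.

*Step 2: decoupling the blocks.* The covariance of $Y$ is
$$\mathbf E\,Y(x)Y(x')=\frac{a^2}2\Big(e^{-\omega^2\operatorname{Var}(Z(x)-Z(x'))/2}-e^{-\omega^2\operatorname{Var}(Z(x)+Z(x'))/2}\Big).$$
For padded $x,x'$ in different blocks, Claim 17(b) bounds its absolute value by $e^{-a^2/(2t_2^2)}\le2^{-d}t_2$. For $x\in A$, Claim 17(c) gives $\operatorname{Var}Y(x)\ge a^2/4$.

Let $Y^\circ$ vanish on unpadded points, have the law of $Y$ on the padded part of each block, and be independent across blocks. Its covariance operator is a block-diagonal restriction of that of $Y$, so it is $\omega^2\lambda$-diffuse. On the padded points, the two operators differ by at most $2^{-d}t_2$ in Hilbert–Schmidt norm, and hence by at most $t_2$ in trace norm. The unpadded mass is at most $t_2$. Fact 4.3 and (2) give $\Delta(Y^\circ)=O(t_2)$.

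If $B$ is any union of classes, then $Y^\circ1_B$ is a conditional expectation of $Y^\circ$. So $\Delta(Y^\circ1_B)=O(t_2)$ as well.

*Step 3: erasing $Z$ on chosen classes.* Take $Y^\circ$ independent of $Z$, and set
$$u=\operatorname{clip}(t_1^{-2}Z),\qquad u_B=\operatorname{clip}\big(t_1^{-2}Z+t_1^{-3}Y^\circ1_B\big).$$
The Gaussian $(t_1Z+Y^\circ1_B)/2$ is $\omega^2\lambda$-diffuse, has variances at most $a^2$, and has cost $O(t_2)$. Claim 15 with $L=2t_1^{-3}$ gives $\Delta(u_B)=O(t_1^{-6}t_2^{1/4})=O(t_1)$.

Outside $B$ we have $u_B=u$. For $x\in B$, the function $y\mapsto\mathbf E\operatorname{clip}(y+t_1^{-3}Y^\circ(x))$ is odd. Its derivative is $\Pr[|y+t_1^{-3}Y^\circ(x)|<1]\le2t_1^3/a$. Hence $|\mathbf E[u_B(x)\mid Z]|\le2t_1|Z(x)|/a$, and so $\mathbf E[u_B\mid Z]$ is within $2t_1$ of $u1_{\mathcal X\setminus B}$ in root mean square.

The law of $u_B$ is symmetric, so $(u_{A\setminus B}-u_B)/2$ has cost $O(t_1)$ by convexity. Conditioning on $Z$ and using (2), we get, for every $B$,
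$$\Delta\big(u\,(1_B-1_{A\setminus B})/2\big)=O(t_1). \tag{4}$$

For $x\in A_j$, we have $u(x)=s(x)\operatorname{sign}Z(z_j)$ unless $|Z(z_j)|\le2t_1^2$ or $|s(x)Z(x)-Z(z_j)|>t_1^2$. By Claim 17(c) and (a), these events have total probability $O(M^{10}t_1^2)=O(t_1)$.

Finally, average (4) over a uniformly random union of classes $B$. The products of $\operatorname{sign}Z(z_j)$ with the signs determined by $B$ are independent and uniform. The claim now follows from (2). ◁

**The nearest world preserves class averages.**

▷ **Claim 19.** $\langle c,N(p)\rangle\le2M^{-3}$ for all $c\in U$ and $p\in Q$.

*Proof.* By linearity we may take $c$ Boolean. Replacing $p$ by $(1-b)p$ changes the left side by at most $b=M^{-3}$, so assume $\|p\|_\infty\le1-b$.

Let $\xi_j$ be independent uniform signs. Let $r$ equal $a\xi_jc$ on $A_j$ and vanish outside $A$. By Claim 18 and convexity, $\Delta(r)=O(t_1)$.

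Put $\eta=b/3$ and $\theta=t_1^{1/4}$. Given $\xi$, *mark* each class $j$ independently with probability $\eta(1-\theta\xi_j)$. Define
$$p'=\begin{cases}-c&\text{on marked classes,}\\(p+\eta c)/(1-\eta)&\text{on unmarked classes,}\\p&\text{outside }A.\end{cases}$$
Then $p'\in Q$, $\mathbf Ep'=p$, and $\|\mathbf E[p'\mid r]-p\|\le2\theta$.

Classes have mass at most $\mu\le\Lambda$. By Hoeffding's lemma and Cauchy–Schwarz, any random world that is independent across classes and fixed outside $A$ is therefore $\Lambda$-diffuse about its mean. This applies to $r$, which is thus tame, to $p'$, and to $p'$ given $r$. Claim 14 gives $\mathbf E\langle r,N(p')\rangle=O(\theta^2)$.

Given the marks, $\xi_j$ has mean $-\theta$ on a marked class and $\theta\eta/(1-\eta)$ on an unmarked one. On marked classes, $c\,N(p')\le0$ pointwise by (1). Therefore
$$\mathbf E\langle r,N(p')\rangle\ge\frac{a\theta\eta}{1-\eta}\,\mathbf E\langle c,N(p')\rangle .$$
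By Claim 12(a), $\langle c,N(p)\rangle\le O(\theta/(a\eta)+\delta)=O(M^{-17})$. ◁

**From class averages to the structure of the ideal.** Let $q\in F$, let $c\in U$ be Boolean, and let $B$ be a union of classes. Overwrite $q$ by $c$ on $B$, and call the result $q^B$. By Fact 3.1, (1) and Claim 19,
$$\|N(q^B)\|^2\le\langle N(q^B),q^B-q\rangle\le2\langle c1_B,N(q^B)\rangle\le4M^{-3}.$$
Thus
$$q^B\text{ is within }1/M\text{ of }F. \tag{5}$$

We next show that members of $F$ are nearly blind on $A$. Let $Rf=1_Af-Pf$. This is an orthogonal projection that annihilates $V$, and $Rq^B=1_{A\setminus B}Rq$. By (5) and Claim 17(d), the function $1_{A\setminus B}Rq$ is within $2/M$ of $R(H)$ for *every* $B$.

Put $w_j=\|1_{A_j}Rq\|^2\le4\mu$ and $W=\sum_jw_j$. Suppose that $W>64/M^2$. Fix $g\in R(H)$ and choose $B$ uniformly. On class $j$, at least one of the two possibilities, $0$ and $Rq$, is at squared distance at least $w_j/4$ from $g$. So
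$$\|1_{A\setminus B}Rq-g\|^2\ge\tfrac14\sum_j\zeta_jw_j$$
for independent fair bits $\zeta_j$. For the left side to be at most $4/M^2$, we need $\sum_j\zeta_jw_j<W/4$. By Hoeffding's inequality this has probability at most $e^{-W/(32\mu)}\le e^{-4/\lambda}$. Since $|H|e^{-4/\lambda}<1$, some $B$ is more than $2/M$ from all of $R(H)$, a contradiction. Hence
$$\|1_Aq-Pq\|\le8/M\qquad\text{for all }q\in F. \tag{6}$$

It remains to treat $\mathcal X\setminus A$. There, a function in $V\cap Q$ is supported on the unpadded points and on at most $1/\mu$ active blocks of mass greater than $\mu$. On each of these blocks it is specified by one number, which we round to a multiple of $1/M$. What remains has norm at most $\sqrt{t_2}$. By Claim 17(d), the set $\{1_{\mathcal X\setminus A}\,q:q\in F\}$ is covered by $|H|(2M+1)^{1/\mu}$ balls of radius $3/M$. Form $G$ by choosing a member of this set from each ball that meets it. Then
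$$\log|G|=O(M^2\log M/\lambda)\le n^2/\delta^6 .$$
By (6), every member of $F$ is within $14/M\le\varepsilon$ of $U+G$. By (5) with $B=A$, and convexity, every member of $U+G$ is within $1/M$ of $F$. The classes have mass at most $\mu\le\varepsilon^2$. This proves the first direction.

### Direction II: Blind plus simple ⇒ multicalibration

Fix a blinding and a set $G$ attaining $k_F(\varepsilon)$. Following the strategy of [11], we generate outcomes from a world close to the target and pass them to a standard learner.

> **Algorithm 1** Sample Generation for the Nearest World.
>
> 1. Draw $\ell=O\big((\log|G|+\log(4/\beta))/\varepsilon^2\big)$ samples $(x_i,y_i)$ from $p^*$. Let $\hat g$ minimize $\|g\|^2-\frac2\ell\sum_iy_ig(x_i)$ over $g\in\operatorname{conv}G$.
> 2. To produce each output sample, draw a fresh $(x,y)$ from $p^*$.
>    - If $x\in A_j$, draw $x'\sim(\mathcal D|A_j)$ and output $(x',s(x')s(x)y)$.
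>    - If $x\notin A$, output $(x,y')$, where $y'\in\{\pm1\}$ has mean $\hat g(x)$.

Given $\hat g$, Step 2 produces i.i.d. samples from the world $\hat q=Pp^*+\hat g$.

Since $F$ is convex, it is $\varepsilon$-close to $F'=U+\operatorname{conv}G$. The two summands have disjoint supports and $Pp^*\in U$. So $\tau_{F'}(p^*)=Pp^*+g^*$, where $g^*$ is the projection of $p^*$ onto $\operatorname{conv}G$.

With probability $1-\beta/2$, the empirical averages in Step 1 are within $\varepsilon$ of $\langle g,p^*\rangle$ for all $g\in G$, and hence for all $g\in\operatorname{conv}G$. In that event, Fact 3.1 gives
$$\|\hat g-g^*\|^2\le\|\hat g-p^*\|^2-\|g^*-p^*\|^2\le4\varepsilon .$$
Together with Fact 3.3, this gives $\|\hat q-\tau_F(p^*)\|\le4\sqrt\varepsilon$.

Run the learner of [16] on the generated samples, with error $\varepsilon$ and failure probability $\beta/2$. Changing the target from $\hat q$ to $\tau_F(p^*)$ increases the error in Definition 2 by at most $4\sqrt\varepsilon$. This completes the proof of Theorem 9. ◀

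### Consequences and tightness

**Proof of Corollary 10.** Take the blinding and the set $G$ from Theorem 9. It suffices to show that $\mathcal D[A]=O(\varepsilon^2/\eta^2)$, since $G$ is then an $O(\varepsilon/\eta)$-cover of $F$. We may assume $\mathcal D[A]\ge100\varepsilon^2$.

A uniformly random Boolean $c\in U$ has $\mathbf E\langle1,c\rangle^2\le\varepsilon^2\mathcal D[A]\le\mathcal D[A]^2/100$. So some Boolean $c$ takes each sign on mass at least $\mathcal D[A]/3$. Every $q\in F$ has $\max q\le1-\eta/2$ or $\min q\ge-1+\eta/2$, and hence $\|1_A(q-c)\|^2\ge\eta^2\mathcal D[A]/12$. For some $q\in F$ the left side is at most $\varepsilon^2$. ◀

**Proof of Proposition 11.** Let $\mathcal D$ be uniform and let $\ell=\lceil4K\rceil+2$. The standard construction from polynomials over a finite field gives $J=2^{\lfloor d/(2\ell)\rfloor}$ functions on $\{0,1\}^d$ that are $2\ell$-wise independent uniform signs. Let $\Pi$ be the orthogonal projection onto their span, and let $\mathcal B$ be the ball of radius $1/d$ in that span. Let $F$ be the closed convex hull of $\operatorname{clip}(\mathcal B)$.

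For $f\in\mathcal B$, Khintchine's inequality gives $\|f-\operatorname{clip}f\|^2\le\mathbf Ef^{2\ell}=O(d^{-2\ell})$. So $F$ and $\mathcal B$ are $O(d^{-\ell})$-close. By Fact 3.3, $\tau_F(p)$ is within $O(d^{-\ell/2})=o((\varepsilon/d)^K)$ of
$$\tau_{\mathcal B}(p)=\Pi p/\max(1,d\|\Pi p\|).$$
From $n$ samples, the average of $y\cdot(\Pi1_S)(x)$ estimates $\langle1_S,\Pi p\rangle$ with variance at most $1/n$. Let $e_1,\dots,e_J$ be the sign functions. The average of $yy'\sum_ie_i(x)e_i(x')$ over pairs of distinct samples is a U-statistic [15] with mean $\|\Pi p\|^2$ and variance $O(1/n+J/n^2)$. Hence $\sqrt J\cdot\mathrm{poly}(d)$ samples suffice.

Now suppose $F$ is $\varepsilon$-close to $U+G$. Members of $F$ have norm at most $1/d$, so $\sqrt{\mathcal D[A]}\le2/d$. Every $f$ in the span satisfies $\mathbf Ef^4\le3\|f\|^4$, and so $\|1_Af\|^2\le\|f\|^2/2$ for large $d$. By a volume argument, $\mathcal B$ contains $2^J$ points that are pairwise at least $1/(2d)$ apart. Their restrictions to $\mathcal X\setminus A$ are pairwise at least $1/(3d)$ apart, and each is within $2\varepsilon$ of $G$. Thus $k_F(\varepsilon)\ge J\log2$. ◀
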